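\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nF}[1]{\|#1\|_{\cF}}
\newcommand{\nQ}[1]{\|#1\|_{\cQ}}

\title{A Short Proof of Asymptotic Normality\\for Strongly Identified Functionals}
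\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In instrumental variable analysis and related problems, the target is often a linear functional of a function that solves an ill-posed conditional moment equation, possibly non-uniquely. Bennett, Kallus, Mao, Newey, Syrgkanis and Uehara showed that a debiased estimator built from penalized minimax fits is asymptotically normal when the functional is strongly identified. We give a short proof of this theorem and of the finite-sample bounds behind it. After recentering, the three fitting criteria have the same mean, a difference of two squares. Sampling changes the coefficient of each square by at most $1/4$, up to a remainder that the penalties control. All the rates follow from this inequality. The proof covers both norm-constrained and norm-penalized classes, and it removes the original compactness condition. We also make explicit a complexity condition on the functional that the original proof uses without listing, and show that it cannot be dropped.
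\end{abstract}

\section{Introduction}\label{sec:intro}

Average effects in instrumental variable models, in proximal causal inference, and in missing-data problems with shadow variables share one structure. The target is a linear functional of an unknown function, and that function solves a conditional moment equation which may be ill-posed and may have many solutions. \citet{source} showed that $\sqrt n$-inference remains possible under a condition on the functional alone. Their main result (Theorem~6) says that a cross-fitted estimator built from three penalized fits is asymptotically normal. Nearly all of its proof goes into those fits (their Theorems~4 and~5), which are analyzed in two separate chains containing thirteen intermediate lemmas.

In this paper we derive all three theorems from one two-sided inequality. The only empirical process results we import are symmetrization, contraction and Talagrand's inequality.

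\paragraph*{Setup and Main Results.}
We observe independent copies $W_1,\dots,W_n$ of $W$. Let $S$ and $T$ be functions of $W$, let $g_1(W)$ and $g_2(W)$ be known and bounded, and let $\cH$ be a closed subspace of $L_2(S)$. Define $P:\cH\to L_2(T)$ by $Ph=\E[g_1(W)h(S)\mid T]$. The target is
\[
\theta^\star=\E[m(W;h^\star)],\qquad h^\star\in\cH_0=\{h\in\cH: Ph=\E[g_2(W)\mid T]\},
\]
where $m(W;\cdot)$ is known and linear. Let $h^\dagger$ be the element of $\cH_0$ with the least $L_2$ norm.

\begin{assumption}[Strong identification]\label{as:id}
The map $\xi\mapsto\frac12\|P\xi\|^2-\E[m(W;\xi)]$ has a minimizer $\xi^\dagger$ in $\cH$.
\end{assumption}

Put $q^\dagger=P\xi^\dagger$. The estimator of $\theta^\star$ averages the score
\[
\psi(W;h,q)=m(W;h)+q(T)\{g_2(W)-g_1(W)h(S)\}
\]
at estimates of $h^\dagger$ and $q^\dagger$. These come from a minimax fit for $h^\dagger$, a minimax fit for $\xi^\dagger$, and a regression for $q^\dagger$.

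Our starting point is that the three fits optimize the same quadratic. Let $u$ and $v$ be the displacements of the two arguments of a criterion from its population saddle point. Apart from penalties and a constant, each criterion has mean
\begin{equation}\label{eq:squares}
\langle Pu,v\rangle-\tfrac12\|v\|^2=\tfrac12\|Pu\|^2-\tfrac12\|v-Pu\|^2 .
\end{equation}
One rescaling of the pair $(u,v)$ shows that the empirical criterion lies between
\[
\tfrac14\|Pu\|^2-\tfrac34\|v-Pu\|^2\qquad\text{and}\qquad\tfrac34\|Pu\|^2-\tfrac14\|v-Pu\|^2,
\]
up to a remainder controlled by the penalties. So maximizing over $v$ makes $v$ close to $Pu$, and then minimizing over $u$ makes $Pu$ small. The two minimax fits differ only by a term that does not involve $v$. For $h^\dagger$ this term is a Tikhonov penalty, which selects the least-norm solution. For $\xi^\dagger$ it is a mean-zero linear term, which causes the slower rate.

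Several stages of the original proof are therefore not needed. In neither minimax problem do we estimate the adversary's empirical best response, or reduce an excess risk to an equicontinuity term evaluated at that response. We also use no compactness argument.

The theorem as printed needs some corrections. The main one is a complexity condition on $m$, which the original proof uses but the statement omits. It holds automatically in the three examples below, and the theorem is false without it. Section~\ref{sec:compare} lists all differences between our hypotheses and the printed ones.

\paragraph*{Roadmap.}
Sections~\ref{sec:examples} and~\ref{sec:lit} give examples and discuss earlier work. Section~\ref{sec:id} derives the bias of the score. Section~\ref{sec:nuisance} states the nuisance bounds, Section~\ref{sec:inference} states the main theorem, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:tools}--\ref{app:inference}, and the counterexample is in Appendix~\ref{app:counter}.

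\paragraph*{Notation.}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, $P^*$ for the adjoint of $P$, and $\E_n$ for the sample mean. Arguments of functions are often omitted. For a class $\cA$ and independent random signs $\epsilon_i$, let
$\Rad(\cA)=\E\sup_{f\in\cA}|n^{-1}\sum_i\epsilon_if(W_i)|$.
A class is star-shaped if it is closed under multiplication by numbers in $[0,1]$. Such a class has critical radius at most $r>0$ if $\Rad\{f\in\cA:\|f\|\le r\}\le r^2$. Each class used for estimation lies in a normed space, whose norm we call the \emph{class norm}. We write $\cA^\circ$ for the set of functions $sf$, with $f\in\cA$ and $s\in[0,1]$, whose class norm is at most $1$. As usual, we assume that the estimators exist and are measurable, and that suprema of empirical processes can be taken over countable subclasses.

\section{Examples}\label{sec:examples}

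In the three motivating examples of \citet{source}, the functional has the form
\begin{equation}\label{eq:weighted}
m(W;h)=\E[\omega(W)h(S)\mid\cG]
\end{equation}
for a weight $\omega$ and a $\sigma$-field $\cG\subseteq\sigma(W)$.

\begin{example}[Instrumental Variable Regression]
With outcome $Y$, regressors $X$ and instruments $Z$, take $g_1=1$, $g_2=Y$, $S=X$ and $T=Z$. The best linear approximation of $h^\star$ is determined by $m(W;h)=X_jh(X)$. Here $\omega=X_j$ and $\cG=\sigma(W)$.
\end{example}

\begin{example}[Proximal Causal Inference]
With binary treatment $A$, covariates $X$ and proxies $V,Z$, take $g_1=1$, $g_2=Y$, $S=(V,X,A)$ and $T=(Z,X,A)$. The average treatment effect has $m(W;h)=h(V,X,1)-h(V,X,0)$. Here $\cG=\sigma(V,X)$ and $\omega=A/\pi-(1-A)/(1-\pi)$, where $\pi=\E[A\mid V,X]$.
\end{example}

\begin{example}[Shadow Variables]
With response indicator $A$, recorded outcome $V=AY$ and shadow variable $Z$, take $g_1=A$, $g_2=1-A$, $S=(X,V)$ and $T=(X,Z)$. The parameter $\E[(1-A)Y]$ has $m(W;h)=Vh(X,V)$. Here $\omega=V$ and $\cG=\sigma(W)$.
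\end{example}

In each example $\cH=L_2(S)$. The mean-square continuity of $m$ assumed by \citet{source} then forces $\omega$ to be bounded.

\section{Related Literature}\label{sec:lit}

The estimators, the identification condition and the theorems proved here are due to \citet{source}. Our numbering and comments refer to the July 2023 arXiv version of their paper.

The closest earlier argument is that of \citet{dikkala}. They bound an empirical minimax criterion from above at a benchmark function, and from below by testing with an approximation of the projected error. They also adapt to class norms by rescaling. We use both ideas, which appear again in the work of \citet{riesz} on Riesz representers. The theorem of \citet{dikkala} bounds the projected error for the primary equation, and it assumes a symmetric, star-convex test class. It does not treat $\xi^\dagger$, $q^\dagger$, or convergence to $h^\dagger$. What we add is the reduction of all three fits to \eqref{eq:squares}, together with a bound that holds pointwise in $(u,v)$. This lets one argument serve all three fits, with no shape restriction on any class.

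Later work studies related estimators under other hypotheses. \citet{scdr} obtain $L_2$ rates under source conditions, using convex classes and exact realizability. \citet{olivas} treat kernel classes and \citet{tan} treat data-driven tuning, again under source conditions. \citet{shen} allow the equations to have no solution, and learn an analogue of $\xi^\dagger$ with an additional Tikhonov penalty. We are not aware of a proof of the present theorem other than the original one.

Our remaining ingredients are standard. Localization by scaling within a star hull is as in \citet{bbm}. Absorbing a fluctuation into a fraction of a quadratic term underlies the isomorphic method of \citet{bm} and the offset complexities of \citet{liang}. Convergence of Tikhonov regularization to the least-norm solution is classical \citep{engl}, and we prove it through an approximate source condition in the sense of \citet{hofmann}. The cross-fitting step follows \citet{dml}.

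\section{Functional Strong Identification}\label{sec:id}

We use Assumption~\ref{as:id} only through two identities of \citet{source}.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{as:id}, for all $h\in\cH$ and $q\in L_2(T)$,
\[
\E[m(W;h)]=\langle q^\dagger,Ph\rangle,\qquad
\E[\psi(W;h,q)]-\theta^\star=-\langle q-q^\dagger,P(h-h^\dagger)\rangle .
\]
\end{lemma}

\begin{proof}
The first identity is the first-order condition at $\xi^\dagger$ in the direction $h$. Since $Ph^\star=Ph^\dagger=\E[g_2\mid T]$, it gives $\theta^\star=\langle q^\dagger,Ph^\dagger\rangle$ and $\E[\psi(W;h,q)]=\langle q^\dagger,Ph\rangle-\langle q,P(h-h^\dagger)\rangle$. Subtracting gives the second.
\end{proof}

\section{Minimax Estimation of Nuisances}\label{sec:nuisance}

Take classes $\cH_n,\Xi_n\subseteq\cH$ and $\cQ_n,\widetilde\cQ_n\subseteq L_2(T)$, a Tikhonov weight $\mu_n\ge0$, and nonnegative ridge weights $\gamma_n^h,\gamma_n^\xi,\gamma_n^q,\tilde\gamma_n^q$. The estimators are
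\begin{align}
\hat h_n&\in\argmin_{h\in\cH_n}\ \sup_{q\in\cQ_n}\ \E_n\big[(g_1h-g_2)q-\tfrac12q^2+\mu_nh^2\big]-\gamma_n^q\nQ{q}^2+\gamma_n^h\|h\|_\cH^2,\label{eq:h}\\
\hat\xi_n&\in\argmin_{\xi\in\Xi_n}\ \sup_{q\in\cQ_n}\ \E_n\big[g_1\xi q-\tfrac12q^2-m(W;\xi)\big]-\gamma_n^q\nQ{q}^2+\gamma_n^\xi\|\xi\|_\Xi^2,\label{eq:xi}\\
\hat q_n&\in\argmax_{q\in\widetilde\cQ_n}\ \E_n\big[g_1\hat\xi_nq-\tfrac12q^2\big]-\tilde\gamma_n^q\|q\|_{\widetilde\cQ}^2,\label{eq:q}
\end{align}
where subscripts indicate class norms. The following table describes the three problems in a common notation. In each row, $(f_0,q_0)$ is the center and $a$ is a residual with $\E[a\mid T]=0$. The symbols $\nF{\cdot}$ and $\nQ{\cdot}$ denote the class norms of that row.
\[
\begin{array}{c|ccccccc}
\text{row}&\cF&\cQ&f_0&q_0&a&\gamma&\gamma'\\\hline
1\ (\hat h_n)&\cH_n&\cQ_n&h^\dagger&0&g_1h^\dagger-g_2&\gamma_n^q&\gamma_n^h\\
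2\ (\hat\xi_n)&\Xi_n&\cQ_n&\xi^\dagger&q^\dagger&g_1\xi^\dagger-q^\dagger&\gamma_n^q&\gamma_n^\xi\\
3\ (\hat q_n)&\Xi_n&\widetilde\cQ_n&\xi^\dagger&q^\dagger&g_1\xi^\dagger-q^\dagger&\tilde\gamma_n^q&
\end{array}
\]
The next four assumptions are those of \citet{source}, stated once for a generic row.

\begin{assumption}[Boundedness]\label{as:bounded}
The functions $g_1,g_2,f_0,q_0$ and all members of $\cF$ and $\cQ$ take values in $[-1,1]$.
\end{assumption}

\begin{assumption}[Approximation]\label{as:approx}
Some $\bar f\in\cF$ satisfies $\|\bar f-f_0\|\le\delta_n$. In rows 1 and 2, each $f\in\cF$ has a $q_f\in\cQ$ with $\|q_f-q_0-P(f-f_0)\|\le\delta_n$. In row 3, some $\bar q\in\cQ$ satisfies $\|\bar q-q_0\|\le\delta_n$.
\end{assumption}

\begin{assumption}[Complexity]\label{as:radius}
The classes $\cU=(\cF-f_0)^\circ$, $\cV=(\cQ-q_0)^\circ$ and $\{g_1uv:u\in\cU,v\in\cV\}$ have critical radius at most $r_n$.
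\end{assumption}

The class norms may be either constrained or penalized. For a confidence parameter $t>0$, put
\[
\rho=400\big(r_n+\sqrt{t/n}\big).
\]

\begin{assumption}[Class norms]\label{as:norms}
There are constants $M,L\ge1$ such that $f_0,q_0,\bar f$ (and $\bar q$ in row 3) have class norm at most $M$, and one of the following holds.
\begin{enumerate}
\item[(a)] All members of $\cF$ and $\cQ$ have class norm at most $M$.
\item[(b)] We have $\gamma\ge\rho^2$. In rows 1 and 2 we also have $\gamma'\ge7L^2\gamma$ and $\nQ{q_f}\le L(\nF{f}+M)$ for all $f\in\cF$.
\end{enumerate}
\end{assumption}

In asymptotic statements, the constants do not depend on $n$, and the assumptions hold for all large $n$ with some $t=t_n\to\infty$. This sequence may grow arbitrarily slowly, and it matters only in case (b).

\subsection{The Primary Nuisance Function}

\begin{theorem}\label{thm:h}
Let Assumptions~\ref{as:bounded}--\ref{as:norms} hold in row 1, and put $b_n=\delta_n^2+M^2(\rho^2+\gamma_n^q+\gamma_n^h)$. With probability at least $1-6e^{-t}$,
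\begin{equation}\label{eq:weak}
\|P(\hat h_n-h_0)\|^2\le32b_n+4\mu_n\qquad\text{for all }h_0\in\cH_0.
\end{equation}
This bound does not require the condition on the critical radius of $\cU$. If in addition
\begin{equation}\label{eq:R1}
\mu_n\to0,\qquad n^{-1}+r_n^2+\delta_n^2+\gamma_n^q+\gamma_n^h=o(\mu_n),
\end{equation}
then $\|\hat h_n-h^\dagger\|=o_p(1)$ and $\|P(\hat h_n-h_0)\|^2=o_p(\mu_n)$.
\end{theorem}

Taking $t=\log(2/\zeta)$ gives Theorem~4 of \citet{source}, with the same probability $1-3\zeta$. Their consistency statement also requires that class-norm balls be compact and that the class norm dominate the $L_2$ norm. We need neither condition.

\subsection{The Debiasing Nuisance Function}

The criterion \eqref{eq:xi} contains $\E_n[m(W;\xi)]$, so we need a condition on $m$.

\begin{assumption}[The functional]\label{as:m}
For some constant $B\ge1$:
\begin{enumerate}
\item[(1)] $\|m(W;h)\|\le B\|h\|$ for all $h\in\cH$;
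\item[(2)] $\Rad\{m(\cdot\,;u):u\in(\Xi_n-\xi^\dagger)^\circ,\ \|u\|\le r_n\}\le2Br_n^2$.
\end{enumerate}
\end{assumption}

Both parts are automatic when $m$ has the form \eqref{eq:weighted} with $|\omega|\le B$. Indeed, Jensen's inequality gives (1). It also bounds the complexity in (2) by that of the functions $\omega u$, which is at most $2Br_n^2$ by contraction and Assumption~\ref{as:radius}.

\begin{theorem}\label{thm:q}
Let Assumptions~\ref{as:id} and~\ref{as:m} hold, and let Assumptions~\ref{as:bounded}--\ref{as:norms} hold in rows 2 and 3. Put $b_n'=\delta_n^2+M^2(\rho^2+\gamma_n^q+\gamma_n^\xi+\tilde\gamma_n^q)$. There is a random variable $D\ge0$ with $\E D\le8Br_n$ such that, with probability at least $1-12e^{-t}$,
\[
\|\hat q_n-q^\dagger\|^2\le C(b_n'+D+D^2),
\]
where $C$ is universal. If also $|m(W;u)|\le2B$ for all $u\in\Xi_n-\xi^\dagger$, then $D\le B\rho$ with probability at least $1-2e^{-t}$.
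\end{theorem}

For bounded $m$, taking $B=1$ and $t=\log(2/\zeta)$ gives the bound in Theorem~5 of \citet{source}, with the same probability $1-7\zeta$. Inference needs only the bound on $\E D$, so there $m$ may be unbounded.

\section{Debiased Inference on the Functional}\label{sec:inference}

Fix $K\ge2$ and split the sample, independently of the data, into folds $\cI_1,\dots,\cI_K$ with $|\cI_k|/n\to1/K$. Compute $\hat h^{(k)}$ and $\hat q^{(k)}$ by \eqref{eq:h}--\eqref{eq:q} from the observations outside $\cI_k$, using the classes and weights for that sample size. Let
\[
\hat\theta_n=\frac1K\sum_{k}\frac1{|\cI_k|}\sum_{i\in\cI_k}\psi(W_i;\hat h^{(k)},\hat q^{(k)}),\qquad
\hat\sigma_n^2=\frac1K\sum_{k}\frac1{|\cI_k|}\sum_{i\in\cI_k}\big\{\psi(W_i;\hat h^{(k)},\hat q^{(k)})-\hat\theta_n\big\}^2 .
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions~\ref{as:id}--\ref{as:m} hold in all three rows. Suppose that \eqref{eq:R1} holds and that
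\begin{equation}\label{eq:R2}
\mu_n\big(r_n+\delta_n^2+\gamma_n^q+\gamma_n^\xi+\tilde\gamma_n^q\big)=O(n^{-1}).
\end{equation}
Then $\|P(\hat h_n-h_0)\|\,\|\hat q_n-q^\dagger\|=o_p(n^{-1/2})$ for every $h_0\in\cH_0$, and
\[
\sqrt n(\hat\theta_n-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\psi(W_i;h^\dagger,q^\dagger)-\theta^\star\big\}+o_p(1)\rightsquigarrow\mathcal N(0,\sigma_0^2),
\]
where $\sigma_0^2=\operatorname{Var}\psi(W;h^\dagger,q^\dagger)$. Moreover, $\hat\sigma_n\to\sigma_0$ in probability.
\end{theorem}

When $\sigma_0>0$, Wald intervals with standard error $\hat\sigma_n/\sqrt n$ are therefore asymptotically valid.

\subsection{Relation to the Original Statement}\label{sec:compare}

Theorem~6 of \citet{source} assumes \eqref{eq:R1} and five further rate conditions. We use two of the five, namely $\mu_nr_n=o(n^{-1})$ and $\mu_n\delta_n^2=o(n^{-1})$, and only with $O$ in place of $o$. As noted above, we drop compactness and norm domination. In the other direction, we read the printed hypotheses in the way that the original proof uses them.

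\begin{enumerate}
\item \emph{Misprints and conventions.} The function $g_2$ is bounded, as their text says, although their Assumption~2 displays an $L_2$ norm. In the penalized case of the debiasing step, the lower bound printed for $\gamma_n^h$ applies to $\gamma_n^\xi$, and $q^\dagger$ and $\bar q$ are bounded in the class norm of $\widetilde\cQ_n$. The map $m(W;\cdot)$ is linear, and the failure probability used to set the penalties tends to zero. The numbers $400$ and $7$ fix universal constants that their statement leaves unspecified.

\item \emph{Ridge weights.} The printed theorem has no upper bound on $\gamma_n^\xi$ or $\tilde\gamma_n^q$, and its proof discards the ridge terms of their Theorem~5. Some bound is needed, since a very large $\tilde\gamma_n^q$ makes \eqref{eq:q} ignore the data. The printed rates imply \eqref{eq:R2} whenever the ridge terms can be discarded, that is, when they are $O(r_n+\delta_n^2)$. They also imply \eqref{eq:R2} when these weights are $O(\mu_n)$ and $n^{-1/2}=O(r_n)$.

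\item \emph{The functional.} Assumption~\ref{as:m}(1) is printed, with $B=1$, but Assumption~\ref{as:m}(2) is not. The original proof controls the empirical process of $m(W;\xi)$ through a lemma of \citet{foster} for losses that are Lipschitz in the value $\xi(S)$. For linear $m$ this means $m(W;h)=\omega(W)h(S)$ with $\omega$ bounded, which is a special case of \eqref{eq:weighted}.
\end{enumerate}

No other proof could avoid the last addition.

\begin{proposition}\label{prop:counter}
There is a model satisfying all printed hypotheses of Theorem~6 of \citet{source}, and all hypotheses of Theorem~\ref{thm:main} except Assumption~\ref{as:m}(2), in which $\sigma_0^2=1/4$ but $\sqrt n(\hat\theta_n-\theta^\star)\to0$ in probability.
\end{proposition}

\begin{remark}[General Bilinear Forms]
An appendix of \citet{source} allows vector-valued nuisances. It replaces $g_1hq$ by a bilinear form $G(W;h,q)$ with mean $\langle Ph,q\rangle$, and $g_2q$ by a linear form. Recentering still gives \eqref{eq:squares}. Our proofs use the scalar product form only to verify four things: that $\|P\|\le1$, that the three localized classes in each application of Lemma~\ref{lem:sandwich} are small, the bounds on $D$, and the mean-square continuity \eqref{eq:cont} of the score. If these are assumed, the same proofs apply in that setting.
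\end{remark}

\section{Conclusions and Future Directions}\label{sec:conclusion}

The three fits behind the debiased estimator are perturbations of one quadratic game, and one two-sided bound controls them all. The proof also shows where the slow rate for $\hat q_n$ arises. It comes from the single term $D\|u\|$ in \eqref{eq:slow}, where we use $\|\hat\xi_n-\xi^\dagger\|\le2$. It would be useful to know which conditions short of an $L_2$ rate for $\hat\xi_n$ improve this term.

\appendix
\begin{center}\LARGE Appendices\end{center}

\section{Supporting Results}\label{app:tools}

We use three standard inequalities for a class $\cA$ of functions of $W$.

\emph{Symmetrization} \citep[Lemma~6.3]{lt}. We have $\E\sup_{f\in\cA}|(\E_n-\E)f|\le2\Rad(\cA)$.

\emph{Contraction} \citep[Theorem~4.12]{lt}. Suppose each $\varphi(w,\cdot)$ vanishes at $0$ and is $c$-Lipschitz on an interval containing $0$ and all values of the functions in $\cA$. Then $\Rad\{\varphi(W,f(W)):f\in\cA\}\le2c\,\Rad(\cA)$.

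\emph{Talagrand's inequality} \citep[Theorem~2.1 with $\alpha=1$]{bbm}. If $|f|\le c$ and $\|f\|\le\sigma$ for all $f\in\cA$, then with probability at least $1-2e^{-t}$,
\[
\sup_{f\in\cA}|(\E_n-\E)f|\le4\Rad(\cA)+\sigma\sqrt{2t/n}+8ct/(3n).
\]

Call $\cA$ \emph{small} if $|f|\le4$ and $\|f\|\le2\rho$ on $\cA$, and $\Rad(\cA)\le4\rho r_n$. Since $\sqrt{t/n}\le\rho$, Talagrand's inequality shows that a small class satisfies
\begin{equation}\label{eq:small}
\sup_{f\in\cA}|(\E_n-\E)f|\le16\rho\big(r_n+\sqrt{t/n}\big)=\rho^2/25
\end{equation}
with probability at least $1-2e^{-t}$.

Finally, let $\cA$ be star-shaped with critical radius at most $r_n$. Multiplying its members by $r_n/s$ shows that
\begin{equation}\label{eq:star}
\Rad\{f\in\cA:\|f\|\le s\}\le sr_n\qquad\text{for all }s\ge r_n.
\end{equation}

\section{Proofs for the Minimax Estimators}\label{app:minimax}

Fix a row of the table and let Assumptions~\ref{as:bounded}--\ref{as:norms} hold in it. Then $|a|\le2$ and $\|P\|\le1$. For $f\in\cF$ and $q\in\cQ$, write $u=f-f_0$ and $v=q-q_0$, and define
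\[
\lambda_{f,q}=g_1uv+av-\tfrac12v^2,\qquad \Delta_{f,q}=\rho^2\big(M^2+\nF{f}^2+\nQ{q}^2\big).
\]
Because $\E[a\mid T]=0$, the mean of $\lambda_{f,q}$ is \eqref{eq:squares}. In both cases of Assumption~\ref{as:norms},
\begin{equation}\label{eq:absorb}
(\rho^2-\gamma)\nQ{q}^2\le\rho^2M^2\qquad\text{for all }q\in\cQ.
\end{equation}
We need two lemmas, which are proved in Section~\ref{app:lemmas}. The second is deterministic.

\begin{lemma}[Two-sided bound]\label{lem:sandwich}
With probability at least $1-6e^{-t}$, for all $f\in\cF$ and $q\in\cQ$,
\begin{equation}\label{eq:dev}
|(\E_n-\E)\lambda_{f,q}|\le\tfrac18\|v\|^2+\Delta_{f,q},
\end{equation}
and consequently
\begin{equation}\label{eq:sandwich}
\tfrac14\|Pu\|^2-\tfrac34\|v-Pu\|^2-\Delta_{f,q}\ \le\ \E_n\lambda_{f,q}\ \le\ \tfrac34\|Pu\|^2-\tfrac14\|v-Pu\|^2+\Delta_{f,q}.
\end{equation}
The bound \eqref{eq:dev} holds for arbitrary classes of functions of $W$. It needs only Assumption~\ref{as:bounded}, the critical radii of $\cV$ and $\{g_1uv\}$, the bound $|a|\le2$, and $\nF{f_0},\nQ{q_0}\le M$.
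\end{lemma}

\begin{lemma}[Comparison]\label{lem:compare}
In row 1 or 2, suppose \eqref{eq:sandwich} holds. Let $R:\cF\to\mathbb R$ be any function, and let $\hat f$ minimize
\[
\sup_{q\in\cQ}\big\{\E_n\lambda_{f,q}-\gamma\nQ{q}^2\big\}+\gamma'\nF{f}^2+R(f)
\]
over $\cF$. Then $\hat u=\hat f-f_0$ satisfies
\begin{equation}\label{eq:compare}
\tfrac14\|P\hat u\|^2+2\rho^2\nF{\hat f}^2+R(\hat f)-R(\bar f)\le8\big\{\delta_n^2+M^2(\rho^2+\gamma+\gamma')\big\}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:h}}

\paragraph*{Projected Norm Bound.}
In row 1, $\lambda_{h,q}=(g_1h-g_2)q-\frac12q^2$. So Lemma~\ref{lem:compare} applies to $\hat h_n$ with $R(h)=\mu_n\E_n[h^2-(h^\dagger)^2]$. Since $0\le h^2\le1$ on $\cH_n$, we have $R(\hat h_n)-R(\bar f)\ge-\mu_n$. As $Ph_0=Ph^\dagger$, this proves \eqref{eq:weak}.

\paragraph*{Strong Norm Consistency.}
Assume \eqref{eq:R1} and fix $t$, so that $b_n=o(\mu_n)$. For large $n$ we have $\mu_n\le1$ and $t\le t_n$. In particular, Assumption~\ref{as:norms} holds with this $t$.

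With $u=h-h^\dagger$, we have $h^2-(h^\dagger)^2=u^2+2h^\dagger u$. This equals $-2\lambda_{0,h}$ for the choices $\cF=\{0\}$, $f_0=0$, $\cQ=\cH_n$, $q_0=h^\dagger$ and $a=-h^\dagger$. So \eqref{eq:dev} gives, with probability at least $1-6e^{-t}$ and for all $h\in\cH_n$,
\[
\big|R(h)-\mu_n\|u\|^2-2\mu_n\langle h^\dagger,u\rangle\big|\le\tfrac14\mu_n\|u\|^2+2\rho^2\big(M^2+\|h\|_\cH^2\big).
\]
In particular, $R(\bar f)\le\frac54\delta_n^2+2\mu_n\delta_n+4\rho^2M^2$. Insert this and the lower bound for $R(\hat h_n)$ into \eqref{eq:compare}. The terms in $\|\hat h_n\|_\cH^2$ cancel, and dividing by $\mu_n$ leaves
\begin{equation}\label{eq:strong}
\frac{\|P\hat u\|^2}{4\mu_n}+\frac34\|\hat u\|^2\le\frac{14b_n}{\mu_n}+2\delta_n+2|\langle h^\dagger,\hat u\rangle| .
\end{equation}

For any $w\in L_2(T)$ we have $\langle h^\dagger,\hat u\rangle=\langle w,P\hat u\rangle+\langle h^\dagger-P^*w,\hat u\rangle$. Also $\|\hat u\|\le2$, and \eqref{eq:weak} gives $\|P\hat u\|^2\le5\mu_n$ for large $n$. Hence
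\[
|\langle h^\dagger,\hat u\rangle|\le\inf_{w}\big\{\sqrt{5\mu_n}\,\|w\|+2\|h^\dagger-P^*w\|\big\}.
\]
The least-norm solution $h^\dagger$ is orthogonal to the null space of $P$, so it lies in the closure of the range of $P^*$. The infimum therefore tends to $0$. Thus, with probability at least $1-12e^{-t}$, the right side of \eqref{eq:strong} is bounded by a deterministic sequence tending to $0$. Since $t$ was arbitrary, both asymptotic claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:q}}

In rows 2 and 3, expanding at $(\xi^\dagger,q^\dagger)$ gives
\begin{equation}\label{eq:expand}
g_1\xi q-\tfrac12q^2=\lambda_{\xi,q}+g_1q^\dagger u+\big\{g_1\xi^\dagger q^\dagger-\tfrac12(q^\dagger)^2\big\}.
\end{equation}
So, up to a constant, the criterion \eqref{eq:xi} has the form in Lemma~\ref{lem:compare}, with
\[
R(\xi)=\E_n\ell_u,\qquad \ell_u=g_1q^\dagger u-m(W;u).
\]
By Lemma~\ref{lem:bias}, $\E\ell_u=0$.

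\paragraph*{The Linear Term.}
Let $\cA=\{\ell_u:u\in\cU,\ \|u\|\le\rho\}$ and $D=\rho^{-1}\sup_{\ell\in\cA}|\E_n\ell|$. By contraction and \eqref{eq:star}, the functions $g_1q^\dagger u$ contribute at most $2\rho r_n$ to $\Rad(\cA)$. By Assumption~\ref{as:m}(2) and the same scaling, the functions $m(\cdot\,;u)$ contribute at most $2B\rho r_n$. So $\Rad(\cA)\le4B\rho r_n$, and symmetrization gives $\E D\le8Br_n$. If $|m(W;u)|\le2B$, then $\cA/B$ is small by Assumption~\ref{as:m}(1). In that case \eqref{eq:small} gives $D\le B\rho$ with probability at least $1-2e^{-t}$.

For any $\xi\in\Xi_n$, dividing $\ell_u$ by $\max(1,\|u\|_\Xi,\|u\|/\rho)$ gives a member of $\cA$. Since $\|u\|\le2$,
\begin{equation}\label{eq:slow}
|R(\xi)|\le D\|u\|+D\rho\big(M+\|\xi\|_\Xi\big)\le2D+D^2+\rho^2\big(M^2+\|\xi\|_\Xi^2\big).
\end{equation}

\paragraph*{The Two Fits.}
With probability at least $1-12e^{-t}$, \eqref{eq:sandwich} holds in rows 2 and 3. Work on this event, and put $\hat u=\hat\xi_n-\xi^\dagger$ and $\hat v=\hat q_n-q^\dagger$. Inserting \eqref{eq:slow} at $\hat\xi_n$ and at $\bar f$ into \eqref{eq:compare} gives
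\begin{equation}\label{eq:xirate}
\tfrac14\|P\hat u\|^2+\rho^2\|\hat\xi_n\|_\Xi^2\le11b_n'+4D+2D^2 .
\end{equation}

By \eqref{eq:expand}, $\hat q_n$ maximizes $\E_n\lambda_{\hat\xi_n,q}-\tilde\gamma_n^q\|q\|_{\widetilde\cQ}^2$ over $\widetilde\cQ_n$. Bound the value at $\hat q_n$ from above using \eqref{eq:sandwich} and \eqref{eq:absorb}, and the value at $\bar q$ from below using \eqref{eq:sandwich}. Comparing the two gives
\[
\tfrac14\|\hat v-P\hat u\|^2\le\tfrac12\|P\hat u\|^2+\tfrac34\big(\delta_n+\|P\hat u\|\big)^2+2\rho^2\|\hat\xi_n\|_\Xi^2+(4\rho^2+\tilde\gamma_n^q)M^2 .
\]
The theorem now follows from \eqref{eq:xirate} and $\|\hat v\|\le\|\hat v-P\hat u\|+\|P\hat u\|$. \qed

\subsection{Proofs of Intermediate Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Consider the three classes $\{g_1uv\}$, $\{av\}$ and $\{v^2/2\}$, indexed by $u\in\cU$ and by $v\in\cV$ with $\|v\|\le\rho$. Since $|u|,|v|,|a|\le2$, their members are bounded by $4$ and have $L_2$ norm at most $2\rho$. The first class has complexity at most $2\rho r_n$ by \eqref{eq:star}. The other two have complexity at most $4\rho r_n$, by \eqref{eq:star} and contraction with $c=2$. So all three are small, and \eqref{eq:small} holds for all of them with probability at least $1-6e^{-t}$.

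Now take any $f\in\cF$ and $q\in\cQ$, let $u=f-f_0$ and $v=q-q_0$, and define $N\ge1$ by
\[
N^2=1+\nF{u}^2+\nQ{v}^2+\|v\|^2/\rho^2 .
\]
Then $u/N\in\cU$, $v/N\in\cV$ and $\|v/N\|\le\rho$. The three terms of $\lambda_{f,q}$ are homogeneous in $(u,v)$, of degrees $2$, $1$ and $2$. Therefore
\[
|(\E_n-\E)\lambda_{f,q}|\le(2N^2+N)\rho^2/25\le N^2\rho^2/8 .
\]
This gives \eqref{eq:dev}, because $1+\nF{u}^2+\nQ{v}^2\le5M^2+2\nF{f}^2+2\nQ{q}^2$. Finally, \eqref{eq:sandwich} follows from \eqref{eq:squares} and $\frac18\|v\|^2\le\frac14\|Pu\|^2+\frac14\|v-Pu\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
At $\bar f$, the supremum over $q$ is at most $\frac34\delta_n^2+3\rho^2M^2$, by the upper bound in \eqref{eq:sandwich} and by \eqref{eq:absorb}. At $\hat f$, the lower bound in \eqref{eq:sandwich} with $q=q_{\hat f}$ shows that the supremum is at least
\[
\tfrac14\|P\hat u\|^2-\tfrac34\delta_n^2-\rho^2\big(M^2+\nF{\hat f}^2\big)-(\rho^2+\gamma)\nQ{q_{\hat f}}^2 .
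\]
The criterion is no larger at $\hat f$ than at $\bar f$. So the left side of \eqref{eq:compare} is at most
\[
\tfrac32\delta_n^2+(4\rho^2+\gamma')M^2+\Big[(3\rho^2-\gamma')\nF{\hat f}^2+(\rho^2+\gamma)\nQ{q_{\hat f}}^2\Big].
\]
In case (a) of Assumption~\ref{as:norms}, the bracket is at most $(4\rho^2+\gamma)M^2$. In case (b), it is at most
$(7L^2\gamma-\gamma')\nF{\hat f}^2+4L^2\gamma M^2\le\gamma'M^2$.
Either bound gives \eqref{eq:compare}.
\end{proof}

\section{Proof of the Debiased Inference Result}\label{app:inference}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa_n=n^{-1}+r_n+\delta_n^2+\gamma_n^q+\gamma_n^\xi+\tilde\gamma_n^q$. By \eqref{eq:R1} and \eqref{eq:R2}, $\mu_n\kappa_n=O(n^{-1})$ and $n\mu_n\to\infty$. Hence $\kappa_n\to0$. Theorem~\ref{thm:q} for each fixed $t$, together with Markov's inequality for $D$, gives $\|\hat q_n-q^\dagger\|^2=O_p(\kappa_n)$. Combining this with Theorem~\ref{thm:h}, both nuisance estimators are consistent in $L_2$, and
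\[
\|P(\hat h_n-h_0)\|^2\,\|\hat q_n-q^\dagger\|^2=o_p(\mu_n\kappa_n)=o_p(n^{-1}).
\]
The same holds for $\hat h^{(k)}$ and $\hat q^{(k)}$, whose training samples have size of order $n$.

Write $\psi_0=\psi(\cdot\,;h^\dagger,q^\dagger)$, $u=\hat h^{(k)}-h^\dagger$ and $v=\hat q^{(k)}-q^\dagger$. The error in the score is
\[
d_k=\psi(\cdot\,;\hat h^{(k)},\hat q^{(k)})-\psi_0=m(\cdot\,;u)-g_1q^\dagger u+(g_2-g_1\hat h^{(k)})v,
\]
so
\begin{equation}\label{eq:cont}
\|d_k\|\le(B+1)\|u\|+2\|v\|=o_p(1).
\end{equation}
Condition on the observations outside $\cI_k$. The average of $d_k$ over $\cI_k$ has conditional mean $-\langle v,Pu\rangle=o_p(n^{-1/2})$ by Lemma~\ref{lem:bias}. Its conditional variance is at most $\|d_k\|^2/|\cI_k|=o_p(n^{-1})$. By Chebyshev's inequality, this average is $o_p(n^{-1/2})$.

With $p_i=1/(K|\cI_k|)$ for $i\in\cI_k$, we conclude that
\[
\hat\theta_n-\theta^\star=\sum_{i=1}^np_i\{\psi_0(W_i)-\theta^\star\}+o_p(n^{-1/2}).
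\]
The variables $\psi_0(W_i)-\theta^\star$ are independent, centered and square integrable. Since $\max_i|np_i-1|\to0$, replacing $p_i$ by $1/n$ changes the sum by a centered term of variance $o(n^{-1})$. This proves the expansion, and the central limit theorem gives the normal limit.

Finally, the triangle inequality in the norm weighted by $(p_i)$ gives
\[
\Big|\hat\sigma_n-\Big(\sum_ip_i\{\psi_0(W_i)-\theta^\star\}^2\Big)^{1/2}\Big|\le|\hat\theta_n-\theta^\star|+\Big(\sum_k\sum_{i\in\cI_k}p_i\,d_k(W_i)^2\Big)^{1/2}.
\]
The right side is $o_p(1)$ by \eqref{eq:cont} and the conditional Markov inequality. The law of large numbers then gives $\hat\sigma_n\to\sigma_0$ in probability.
\end{proof}

\section{A Counterexample Without the Condition on the Functional}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $S=T$ be uniform on $[0,1]$, let $Y$ be a random sign, and let $\eta_1,\eta_2,\dots$ be standard normal, all independent. These variables make up $W$. (The $\eta_j$ can be generated from one uniform coordinate, so $W$ may be taken finite-dimensional.) Let $\phi_1,\phi_2,\dots$ be the Rademacher functions on $[0,1]$, which are orthonormal, have mean zero, and take the values $\pm1$. Set $g_1=1$, $g_2=Y$, $\cH=L_2(S)$ and
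\[
m(W;h)=\tfrac12\langle h,1\rangle+\sum_{j\ge1}\langle h,\phi_j\rangle\eta_j .
\]
Bessel's inequality gives $\|m(W;h)\|\le\|h\|$. The operator $P$ is the identity, $h^\dagger=0$, $\theta^\star=0$ and $\xi^\dagger=q^\dagger=\frac12$. Thus $\psi(W;h^\dagger,q^\dagger)=Y/2$ and $\sigma_0^2=\frac14$.

For $n\ge5$, take
\[
\cH_n=\{0\},\qquad\cQ_n=\widetilde\cQ_n=\{0,\tfrac12\},\qquad\Xi_n=\{\tfrac12\}\cup\{\phi_j/n:j\le J_n\}.
\]
Here $J_n$ is so large that $\max_{j\le J_n}\E_n\eta_j>n$ with probability at least $1-1/n$. Use the supremum norm as every class norm, set all ridge weights to zero, and put $\mu_n=n^{-2/3}$. Assumptions~\ref{as:bounded}, \ref{as:approx} and~\ref{as:norms}(a) hold with $\delta_n=1/n$ and $M=1$. The centered classes also have class norm at most $1$.

Every function in the classes of Assumption~\ref{as:radius} has the form $c$ or $c(1-2\phi_j/n)$ for a real number $c$. If its $L_2$ norm is at most $s$, then $|c|\le s$. The complexity at radius $s$ is therefore at most $s(n^{-1/2}+2/n)$, and we may take $r_n=3/\sqrt n$. Then \eqref{eq:R1}, \eqref{eq:R2} and all the printed rate conditions hold. The printed compactness and norm-domination conditions concern only a fixed class containing $\cH_n$, which we take to be $\{0\}$.

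The criterion \eqref{eq:xi} equals $-\frac18$ at $\xi=\frac12$. At $\xi=\phi_j/n$ we have $\E_n[\xi/2-1/8]<0$, so the unique inner maximizer is $q=0$ and the criterion equals $-\E_n\eta_j/n$. With probability at least $1-1/n$, this is below $-1$ for some $j\le J_n$. On that event $\hat\xi_n\ne\frac12$, and so $\hat q_n=0$. Also $\hat h_n=0$. Applying this to each training sample shows that $\hat\theta_n=0=\theta^\star$ with probability tending to one.
\end{proof}

\end{document}
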